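# Reflection Determines the Approximability of Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax-regret decisions are usually computed by alternating a convex master problem with a nonconvex search for worst-case parameters. We determine what can be guaranteed when the decision problem is accessed through a convex solver. For every compact uncertainty set, the best approximation ratio attainable with $N$ solver calls equals a geometric quantity, the *reflection number*, up to a factor of two and a shift of $N$ by one. A single master problem attains this guarantee, with scenarios chosen before the decision problem is seen. For polyhedral sets in $\mathbb R^d$, we compute scenarios with ratio arbitrarily close to $2\sqrt{d+1}$ in polynomial time. The order $\sqrt d$ is optimal for every polynomial number of calls. Calibration residuals attain the same order for any residual score, assuming only exchangeability. Finally, for linear programs, deleting one term from the reflected Fenchel–Young score makes minimax regret exactly solvable in polynomial time.

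## 1 Introduction

A forecast becomes a decision through an optimization problem, and the cost of forecast error is the regret of that decision. Conformal robust optimization surrounds the forecast with a calibrated uncertainty set. Minimizing worst-case regret over this set turns coverage into a regret guarantee.

The reflected Fenchel–Young (FY) framework of Anonymous (2026) develops this approach for convex programs with an uncertain linear objective. Its algorithm alternates a convex *master* problem over finitely many scenarios with a nonconvex *pricing* problem that finds new ones. Its optimality guarantee requires global pricing bounds. Some obstacle of this kind is unavoidable, since minimax regret is NP-hard already for linear programs (Averbakh & Lebedev, 2005).

For a centrally symmetric set, the nominal decision at the center is within a factor of two of optimal. Many useful sets are asymmetric, including one-sided budget sets, learned polyhedra (Chen et al., 2026) and sublevel sets of input-convex networks (Yeh et al., 2025). For general convex sets, the same argument gives only a factor $d+1$. We ask what can be guaranteed for an arbitrary set, and how much an adaptive search for scenarios can add.

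The answer comes from the map that underlies the reflected FY score,
$$r_\lambda(\theta,h)=\frac{\lambda h-\theta}{\lambda-1}.$$
We let the center $h$ range over mixtures of a few fixed scenarios. We then take the smallest $\lambda$ for which every parameter in the set can be reflected back into the set. This number turns out to be the optimal approximation ratio. Our contributions are the following.

1. **A characterization for every set.** Reflection through fixed scenarios bounds the regret of one master decision for all convex programs at once (Theorem 1). Conversely, every solver-based guarantee yields such a reflection (Theorem 2).
2. **An efficient construction of optimal order.** For polyhedral sets and their projections, one determinant maximization gives ratio $2\sqrt{d+1}$. A hierarchy gives $O(\sqrt{1+d/k})$ at level $k$ (Theorem 3). Unconditional lower bounds match the order $\sqrt d$ and, up to a logarithm, the whole trade-off (Theorem 4).
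3. **Conformal refinement without pricing.** Calibration residuals can serve as the scenarios, however the residual and the program depend on the context (Theorem 5). A two-gap reflected score permits exact refinement for every linear program (Theorem 6).

**Related work.** The factor of two is due to Kasperski & Zieliński (2006) for intervals and to Conde (2012) for symmetric sets. Averaging $K$ listed scenarios gives ratio $K$ (Aissi et al., 2009). Hardness is known for ellipsoids (Chassein & Goerigk, 2016), and constant-factor hardness for intervals (arXiv:2612.24935). Other approaches reduce to the vertices of the set (Becker et al., 2026) or use decision rules (Poursoltani & Delage, 2022). Zhao et al. (2026) study conformal minimax regret with the SPO+ score. We know of no earlier sublinear ratio for arbitrary convex programs over asymmetric sets, and of no set-by-set characterization.

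Several ingredients are classical. Determinant maximization follows Kiefer & Wolfowitz (1960). Barvinok (2014) combined polynomial lifting with sparsification to prove that convex bodies have coarse approximations with few vertices, and Lemma 4 is his argument. Products of constraints come from the reformulation–linearization technique (Sherali & Tuncbilek, 1992). Related relaxations compute optimal designs (De Castro et al., 2019) and enclosing ellipsoids (Mittal & Hanasusanto, 2022). Our additional observation is that the relaxed design can be converted to actual scenarios with no loss for *nonnegative* affine functions, and regret needs only these.

In slack coordinates, reflection resembles the domination used in adjustable robust optimization by Ben-Tal et al. (2020), whose bounds grow with the number of coordinates. Hiding a vertex from an oracle is a standard lower-bound technique (Brieden et al., 2001). Theorem 5 uses a leave-one-out argument in the style of Calafiore & Campi (2005). Theorem 6 extends the linear programming computation of a polytope's most symmetric point (Belloni & Freund, 2008).

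## 2 From Symmetry to Reflection Numbers

### 2.1 Problem Setup and Preliminaries

A *program* is a proper closed convex function $\Psi$ on $\mathbb R^d$ whose conjugate
$$A(\theta)=\max_x\{\langle\theta,x\rangle-\Psi(x)\}$$
is finite everywhere. Constraints are included in $\Psi$. A bounded feasible region or a strongly convex regularizer ensures finiteness. Regret, worst-case regret and minimax regret are
$$L_\Psi(\theta;x)=A(\theta)+\Psi(x)-\langle\theta,x\rangle\ge0,\qquad \rho_U(x)=\sup_{\theta\in U}L_\Psi(\theta;x),\qquad R^*(U)=\inf_x\rho_U(x).$$
Regret is convex in $\theta$, so passing to the convex hull of $U$ changes nothing. We take $U$ nonempty, compact and convex unless stated otherwise. For a finite nonempty $P\subseteq U$, a *master decision* $x_P$ is a minimizer of $\rho_P$.

**Solver calls.** In one call, an algorithm submits a finite convex function $f$. It receives a minimizer $x$ of $f+\Psi$ and the value $\Psi(x)$. Ties may be broken arbitrarily. Nominal solves, master problems, proximal steps and max–min robust counterparts are all calls. The algorithm knows $U$ and has unlimited computation between calls.

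An algorithm has *ratio* $C\ge1$ if its output satisfies $\rho_U(x)\le C R^*(U)$ for every program. Let $C_N(U)$ be the infimum of the ratios of deterministic algorithms making at most $N$ calls. Define $C_N^{\rm rand}(U)$ likewise for randomized algorithms that succeed with probability at least $1/2$ on every program.

### 2.2 Fixed Scenarios Can Replace Pricing

For finite $P\subseteq U$, let $\lambda(P,U)$ be the infimum of the numbers $\lambda\ge1$ such that
$$U\subseteq\lambda\operatorname{conv}P-(\lambda-1)U.\tag{1}$$
For $\lambda>1$, this says that each $\theta\in U$ has a center $h\in\operatorname{conv}P$ with $r_\lambda(\theta,h)\in U$. The *reflection numbers* of $U$ are
$$\lambda_N(U)=\inf\{\lambda(P,U):P\subseteq U,\ |P|\le N\}.$$

**Lemma 1 (Dual description).** *For $\lambda\ge1$, inclusion (1) holds if and only if*
$$\max_U g\le\lambda\max_P g\quad\text{for every affine }g\text{ that is nonnegative on }U.\tag{2}$$

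**Theorem 1 (Scenario guarantee).** *If $\lambda(P,U)<\infty$, then for every program,*
$$\rho_U(x_P)\le\lambda(P,U)\,\big(R^*(U)+R^*(P)\big)\le2\lambda(P,U)\,R^*(U).$$

With one scenario, $R^*(P)=0$ and the master decision is nominal. This recovers ratio $2$ at a center of symmetry and, by the Minkowski–Radon theorem, ratio $d+1$ at the centroid.

More scenarios can help greatly. Generative conformal methods produce unions of $K$ balls (Patel et al., 2024). Their centers satisfy (2) with $\lambda=2$, so one master problem has ratio $4$ for every $K$ and $d$.

### 2.3 Every Guarantee Comes from a Reflection

The scenarios in Theorem 1 ignore the program. An adaptive method might be expected to do much better, since it can follow the optimizers it observes. In the worst case over programs it cannot, whatever the set.

**Theorem 2 (Characterization of the optimal ratio).** *For every $U$ and every $N\ge2$,*
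$$\lambda_{N+1}(U)\le C_N(U)\le2\lambda_{N-1}(U).$$
*Moreover, $C_N^{\rm rand}(U)\ge\lambda_{N'}(U)$ for some $N'=O(dN\log(2dN))$.*

The proof runs the given algorithm on one dummy program and records one parameter per call. For a master problem, this parameter comes from the adversarial barycenter of Anonymous (2026). If the recorded parameters violate (2), a much better decision can be added to the program without changing any answer.

The same construction separates choosing a decision from certifying its value.

**Corollary 1 (The robust value is inaccessible).** *Unless $U$ is a polytope with at most $N$ vertices, no deterministic algorithm with $N$ calls can decide whether $R^*(U)=0$.*

Thus, for a Euclidean ball in dimension at least two, one call gives a decision within a factor of two. Yet no bounded number of deterministic calls estimates the optimal value within any finite factor.

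## 3 Robust Refinement without Pricing

### 3.1 Computing the Scenarios

Let $U$ be the projection, onto the coordinates $\theta$, of a rational polytope
$$Q=\{y=(\theta,w):s_i(y)\ge0,\ i=1,\dots,m\}.$$
A classical optimal design on $U$ would supply good scenarios. Computing one requires maximizing convex quadratics over $U$, which is again a nonconvex problem. We use a relaxed design.

Fix $k\ge1$. For a multiset $I$ of indices, write $s_I=\prod_{i\in I}s_i$, with $s_\varnothing=1$. Let $v(\theta)$ list the $D=\binom{d+k}{k}$ monomials of degree at most $k$. Over linear functionals $\widetilde{\mathbb E}$ on polynomials in $y$ of degree at most $2k$, solve the convex problem
$$\max\ \log\det Z\quad\text{s.t.}\quad Z=\widetilde{\mathbb E}[vv^\top]\succ0,\quad\widetilde{\mathbb E}[1]=1,\quad\widetilde{\mathbb E}[s_I]\ge0\ \ (|I|\le2k).\tag{3}$$
If $Q$ or $U$ is lower-dimensional, first pass to its affine hull. The scenarios are the conditional means
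$$P=\Big\{\widetilde{\mathbb E}[s_I\theta]\big/\widetilde{\mathbb E}[s_I]\ :\ |I|\le2k-1,\ \widetilde{\mathbb E}[s_I]>0\Big\}.\tag{4}$$

**Theorem 3 (Efficient scenario construction).** *The set (4) lies in $U$, has at most $\binom{m+2k-1}{2k-1}$ points, and satisfies*
$$\lambda(P,U)\le D^{1/(2k)}\le\sqrt{e(1+d/k)}.$$
*For $0<\varepsilon\le1$, scenarios with $\lambda(P,U)\le((1+\varepsilon)D)^{1/(2k)}$ can be computed in time polynomial in $m^k$, the input length and $\log(1/\varepsilon)$.*

At $k=1$, at most $m+1$ scenarios give
$$\rho_U(x_P)\le2\sqrt{d+1}\,R^*(U)$$
for every program. The ratio does not depend on the number of inequalities, vertices or auxiliary variables. Inclusion (1) is preserved by affine maps, so one construction serves every translated or rescaled copy of a residual set.

### 3.2 When Is the Square Root Necessary?

**Theorem 4 (Limits of approximation).**

*(a) Fix an integer $k\ge2$. For all large $d$,*
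$$\frac{\sqrt d}{4k+4}\le\sup_{U\subset\mathbb R^d}C^{\rm rand}_{d^k}(U)\le\sup_{U\subset\mathbb R^d}C_{d^k}(U)\le6\sqrt{d+1}.$$

*(b) Let $U=\{\theta\in[0,1]^d:\sum_i\theta_i\le\Gamma\}$, with integer $1\le\Gamma\le d$. Then*
$$C_N^{\rm rand}(U)\ge\frac{\Gamma}{12\Gamma^2/d+\log_2(4N+4)},\qquad C_{d+2}(U)\le\min\{2\Gamma,\ 1+d/\Gamma\}.$$

*(c) Suppose that $U$ is available only through separation and linear optimization queries. Every randomized algorithm using $N$ calls and queries in total has ratio at least $d/(8\log(8N+8))$.*

Taking $\Gamma$ of order $\sqrt{d\log N}$ in (b) gives the bound $\Omega(\sqrt{d/\log N})$ for a set with only $2d+1$ inequalities. For fixed $0<\gamma<1/2$, ratio $d^\gamma$ therefore needs $\exp(\Omega(d^{1-2\gamma}))$ calls. Theorem 3 attains it with $m^{O(d^{1-2\gamma})}$ calls. Part (c) shows that Theorem 3 needs its explicit description of the set.

### 3.3 The Value of Calibration Data

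Data can take the place of that description. Let $(z_i,\theta_i)$, $i\le n$, and a test pair $(z,\theta)$ be exchangeable. Fix a predictor $\widehat f$ and a score $s$ on residuals, and put $\xi_i=\theta_i-\widehat f(z_i)$. Assume $\kappa=\lceil(n+1)(1-\alpha)\rceil\le n$, and let $\eta$ be the $\kappa$-th smallest calibration score. Define
$$U_z=\widehat f(z)+\{\xi:s(\xi)\le\eta\},\qquad P_z=\widehat f(z)+\{\xi_i:s(\xi_i)\le\eta\}.$$
The set $U_z$ need not be convex or compact. The program $\Psi_z$ may vary arbitrarily with the context. All maps are assumed measurable.

**Theorem 5 (Marginal regret guarantee without pricing).** *The master decision over $P_z$ satisfies*
$$\mathbb P\Big\{L_{\Psi_z}(\theta;x_{P_z})\le6\sqrt{d+1}\,R^*(U_z)\Big\}\ge1-\alpha-\frac{4(d+1)}{n+1}.$$
*Conversely, for fixed $k\ge2$ and large $d$, there are a score and an i.i.d. model with the following property. For every $n$, any procedure that sees the test context only through $\widehat f(z)$ and $d^k$ solver calls incurs regret at least $\frac{\sqrt d}{4k+4}R^*(U_z)>0$ with probability $1-o(1)$ as $d\to\infty$.*

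The usual scenario approach requires the samples to be exchangeable with the test parameter *given the program*. Here the test residual may be completely determined by the test program.

### 3.4 Exact Refinement with a Two-Gap Score

The lower bounds concern sets chosen independently of the program. A set built by reflection from the program's own constraints can be handled exactly.

Let $\Psi$ be the indicator of a full-dimensional polytope $\mathcal X$ with facets $\langle a_i,x\rangle\le b_i$, $i\le m$. Fix a prediction $\widehat\theta$, a nominal decision $\widehat x$ and $\lambda>1$. Define
$$J_\lambda(\theta)=L_\Psi(\theta;\widehat x)+(\lambda-1)L_\Psi\big(r_\lambda(\theta,\widehat\theta);\widehat x\big).$$
By the three-gap decomposition of Anonymous (2026), this is the reflected FY score with its reverse gap removed. It still dominates nominal regret, and it can be calibrated in the same way.

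**Theorem 6 (Exact pricing).** *For $\eta>0$, let $U=\{\theta:J_\lambda(\theta)\le\eta\}$ and $t_i=\max\{t\ge0:\lambda\widehat\theta-ta_i\in U\}$. For every $x\in\mathcal X$,*
$$\rho_U(x)=\eta+\lambda L_\Psi(\widehat\theta;x)-\min_{i\le m}t_i\big(b_i-\langle a_i,x\rangle\big).\tag{5}$$
*After the nominal solve, $m+1$ linear programs give an exact minimax-regret decision and its value.*

The reflected FY set at threshold $\eta$ is contained in this $U$. Formula (5) is therefore also a polynomial-time global upper bound for its pricing problem.

## 4 Conclusion and Discussion

Reflection characterizes what solver-based methods can guarantee for minimax regret. For each uncertainty set, scenarios fixed in advance are essentially as good as any adaptive search. With polynomially many calls, the worst ratio over all sets has order $\sqrt d$. Either a polyhedral description or calibration data suffices to attain that order efficiently.

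The lower bounds use no complexity assumption. They do not cover algorithms that inspect an algebraic description of the program, and they do not rule out gains from pricing on particular instances. We leave open the exact constant in Theorem 2 and an analogue of Theorem 3 for semidefinite-representable sets.

## A Proofs

### A.1 Reflection and Fixed Scenarios

*Proof of Lemma 1.* Both sides of (1) are compact and convex. In terms of support functions, the inclusion is equivalent to
$$\sigma_U(a)+\sigma_U(-a)\le\lambda\big(\sigma_P(a)+\sigma_U(-a)\big)\quad\text{for all }a.$$
This is (2) for $g=\langle a,\cdot\rangle+\sigma_U(-a)$, the general affine function with minimum zero on $U$. Since $\lambda\ge1$, adding a nonnegative constant to $g$ preserves the inequality. □

*Proof of Theorem 1.* Take any $x'$ with $R=\rho_U(x')<\infty$, and set
$$g(\theta)=R+L_\Psi(\theta;x_P)-L_\Psi(\theta;x').$$
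The terms $A(\theta)$ cancel, so $g$ is affine. Because $0\le L_\Psi(\theta;x')\le R$ on $U$,
$$0\le L_\Psi(\theta;x_P)\le g(\theta)\quad(\theta\in U),\qquad\max_Pg\le R+R^*(P)\le2R.\tag{6}$$
Lemma 1 gives $\rho_U(x_P)\le\lambda(P,U)(R+R^*(P))$. Take the infimum over $x'$. □

### A.2 Extracting Scenarios from an Algorithm

Suppose $x$ answers a call $f$ to a program $\Psi_0$. Since $f$ is finite, the subdifferential sum rule gives a *multiplier* $\mu\in\partial\Psi_0(x)$ with $-\mu\in\partial f(x)$.

**Lemma 2 (One call tests one parameter).** *Let $\Psi_0,\Psi_1$ be programs with conjugates $A_0\le A_1$. If $A_1(\mu)=A_0(\mu)$, then $(x,\Psi_0(x))$ is also a correct answer for $\Psi_1$.*

*Proof.* For every $y$,
$$\Psi_1(y)\ge\langle\mu,y\rangle-A_0(\mu)=\Psi_0(x)+\langle\mu,y-x\rangle.$$
Also $\Psi_1\le\Psi_0$. Hence $\Psi_1(x)=\Psi_0(x)$ and $\mu\in\partial\Psi_1(x)$, so $x$ minimizes $f+\Psi_1$. □

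Assume that $U$ is not a point, since that case is trivial. Let $U$ contain a ball of radius $r>0$ in its affine hull. Fix $M>1$ and $K\ge M/r$.

Let $\mathcal G_M$ consist of the affine functions $g$ with $g\ge0$ on $U$ and $\max_Ug=M$. We take their gradients parallel to the affine hull of $U$, which does not affect their values on $U$. Each is then $K$-Lipschitz. Let $\theta_g$ maximize $g$ on $U$, and define
$$A_0(\theta)=1+K\operatorname{dist}(\theta,U),\qquad A_g=\max\{A_0,g\},\qquad\Psi_0=A_0^*,\qquad\Psi_g=A_g^*.$$
Both $\Psi_0$ and $\Psi_g$ are programs. Fix an answer and a multiplier for each call to $\Psi_0$. Let the solver for $\Psi_g$ return that same answer whenever it is correct.

**Lemma 3 (A hidden decision).** *For $\Psi_g$, we have $R^*(U)\le1-1/M$. A run with at most $N$ calls on $\Psi_0$, with output $x$, determines a set $P\subseteq U$ of at most $N+1$ points with the following property. If $g\in\mathcal G_M$ and $\max_Pg\le1$, then the run on $\Psi_g$ with the same random choices is identical, and*
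$$L_{\Psi_g}(\theta_g;x)\ge M-1.$$

*Proof.* The affine function $\ell=(1-1/M)g+1/M$ is at most $A_g$ everywhere. Thus $\Psi_g(\nabla\ell)\le-\ell(0)$. On $U$, where $0\le g\le M$,
$$L_{\Psi_g}(\theta;\nabla\ell)\le\max\{1,g(\theta)\}-\ell(\theta)\le1-1/M.$$

Let $\Pi$ be the Euclidean projection onto $U$. Put into $P$ the point $\Pi\mu$ for each multiplier $\mu$ of the run. Add one point $p$ maximizing $\langle\cdot,x\rangle$ on $U$. If $\max_Pg\le1$, then
$$g(\mu)\le g(\Pi\mu)+K\operatorname{dist}(\mu,U)\le A_0(\mu).$$
By Lemma 2 and induction over the calls, the runs coincide. Finally, $\Psi_g(x)\ge\langle p,x\rangle-A_g(p)=\langle p,x\rangle-1$. Therefore
$$L_{\Psi_g}(\theta_g;x)\ge M-1+\langle p-\theta_g,x\rangle\ge M-1.\qquad\square$$

*Proof of Theorem 2.* For the upper bound, use $N-1$ nominal calls to evaluate $A$ on the scenarios. Then submit $f(x)=\max_{p\in P}\{A(p)-\langle p,x\rangle\}$ and apply Theorem 1.

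For the lower bound, take a deterministic algorithm of ratio $C$ and any $M>C$. Let $P$ be given by Lemma 3. Since $M-1>C(1-1/M)$, every $g\in\mathcal G_M$ must satisfy $\max_Pg>1$. By scaling, (2) holds with $\lambda=M$. Hence $\lambda_{N+1}(U)\le M$, and we let $M$ decrease to $C$.

For a randomized algorithm, $P$ is a random tuple of $N+1$ points, padded by repetition if necessary. For each $g\in\mathcal G_M$, it meets $\{g>1\}$ with probability at least $1/2$.

We use the $\varepsilon$-net bound of Blumer et al. (1989). For a class of events with growth function $G$, the probability that $t\ge16$ independent draws miss some event of probability at least $1/2$ is at most $2G(2t)2^{-t/4}$. On $2t$ tuples, our events are determined by the way a halfspace splits $2t(N+1)$ points. Sauer's lemma gives
$$G(2t)\le(2t(N+1)+1)^{d+1}.$$
The failure probability is below one for some $t=O(d\log(2dN))$. Thus some union of $t$ tuples meets $\{g>1\}$ for every $g\in\mathcal G_M$, and $\lambda_{t(N+1)}(U)\le M$. □

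*Proof of Corollary 1.* Run the algorithm on $\Psi_0$ with $K=2/r$. Let $P$ contain only the projected multipliers. Then $\operatorname{conv}P\ne U$, so there is an affine $g_0$ with $\min_Ug_0=0$ and $\max_Pg_0<\max_Ug_0=1$.

Choose $M\in(1,2]$ such that $g=Mg_0$ is at most one on $P$. As in Lemma 3, the runs on $\Psi_0$ and $\Psi_g$ coincide. For $\Psi_0$, the decision zero has no regret on $U$. For $\Psi_g$, zero minimax regret would force $A_g=\max\{1,g\}$ to be affine on $U$, because the minimum is attained. This is impossible, since $g(U)=[0,M]$. □

### A.3 The Relaxed Design

*Proof of Theorem 3.* We may assume that $Q$ and $U$ are full-dimensional. By Farkas' lemma, every affine function that is nonnegative on $Q$ is a nonnegative combination of $1,s_1,\dots,s_m$. Consequently:

(∗) Every feasible $\widetilde{\mathbb E}$ is nonnegative on products of at most $2k$ affine functions that are nonnegative on $Q$.

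*Existence.* Suppose $Q$ lies in the cube of half-width $B$. For $j\le2k$, the polynomial $B^j\pm y_{i_1}\cdots y_{i_j}$ is an average of products of the factors $B\pm y_{i_l}$. By (∗), all feasible moments are bounded. The uniform distribution on a rational cube inside $Q$ is strictly feasible. Hence (3) has an optimizer, with matrix $Z\succ0$.

*The design bounds every parameter.* Fix $\theta\in U$ and a point of $Q$ above it. Evaluation at this point satisfies the linear constraints of (3). Mixing it with $\widetilde{\mathbb E}$ gives a feasible solution with matrix $(Z+u\,v(\theta)v(\theta)^\top)/(1+u)$, for any $u\ge0$.

Write $v(\theta)^\top Z^{-1}v(\theta)=cD$. The mixture multiplies the determinant by
$$\frac{1+ucD}{(1+u)^D}\ge(1+ucD)e^{-uD}.$$
If $c>1$, the choice $uD=1-1/c$ increases the objective by at least $\log c+1/c-1>0$. Optimality therefore gives $c\le1$.

For an affine $g$, write $g^k=\langle\beta,v\rangle$. The Cauchy–Schwarz inequality yields
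$$g(\theta)^{2k}\le(\beta^\top Z\beta)\,\big(v(\theta)^\top Z^{-1}v(\theta)\big)\le D\,\widetilde{\mathbb E}[g^{2k}].\tag{7}$$

*The scenarios bound the design.* Let $|I|\le2k-1$. If $\widetilde{\mathbb E}[s_I]>0$, the point $y_I=\widetilde{\mathbb E}[s_Iy]/\widetilde{\mathbb E}[s_I]$ satisfies
$$s_j(y_I)=\widetilde{\mathbb E}[s_Is_j]/\widetilde{\mathbb E}[s_I]\ge0$$
for every $j$. Thus $P\subseteq U$.

Now let $g\ge0$ on $U$, and put $\gamma=\max_Pg$. We claim that
$$\widetilde{\mathbb E}[s_Ig]\le\gamma\,\widetilde{\mathbb E}[s_I].\tag{8}$$
If $\widetilde{\mathbb E}[s_I]>0$, this says that $g$ is at most $\gamma$ at the corresponding scenario. If $\widetilde{\mathbb E}[s_I]=0$, apply (∗) to $s_I(\max_Ug-g)$.

For $j\le2k-1$, the power $g^j$ is a nonnegative combination of products $s_I$ with $|I|\le j$. Summing (8) gives $\widetilde{\mathbb E}[g^{j+1}]\le\gamma\,\widetilde{\mathbb E}[g^j]$. Hence $\widetilde{\mathbb E}[g^{2k}]\le\gamma^{2k}$. Together with (7) and Lemma 1, this proves $\lambda(P,U)\le D^{1/(2k)}$. Counting multisets bounds $|P|$, and $D\le(e(d+k)/k)^k$.

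*Running time.* Problem (3) has $m^{O(k)}$ variables and constraints. Its feasible region has a bound and a strictly feasible rational point of polynomial encoding length. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point within $\varepsilon^2/8$ of optimal in the stated time.

For $c>1+\varepsilon$, we have $\log c+1/c-1=\int_1^c(t-1)t^{-2}dt>\varepsilon^2/8$. So this point satisfies (7) with $(1+\varepsilon)D$ in place of $D$. The rest of the proof used only feasibility. □

### A.4 Optimal Orders and Conformal Guarantees

**Lemma 4 (Sparse designs; after Barvinok, 2014).** *Every nonempty compact $S\subset\mathbb R^d$ has a subset $S_0$ of at most $4(d+1)$ points such that $\max_S|g|\le3\sqrt{d+1}\max_{S_0}|g|$ for all affine $g$.*

*Proof.* The Kiefer–Wolfowitz theorem gives a finitely supported probability measure $\pi$ on $S$ with $\max_Sg^2\le(d+1)\mathbb E_\pi g^2$ for all affine $g$. The theorem of Batson et al. (2012) gives weights $w_p\ge0$ on at most $4(d+1)$ support points such that
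$$\mathbb E_\pi g^2\le\sum_pw_pg(p)^2\le9\,\mathbb E_\pi g^2$$
for all affine $g$. Taking $g=1$ shows that $\sum_pw_p\le9$, and the claim follows. □

Lemma 3 and a union bound also give the following principle.

(∗∗) Suppose a random $g\in\mathcal G_M$ satisfies $\mathbb P\{g(\theta)>1\}\le\delta$ for each $\theta\in U$. Then every randomized algorithm with $N$ calls has $L_{\Psi_g}(\theta_g;x)\ge M-1\ge MR^*(U)$ with probability at least $1-(N+1)\delta$. In particular, $(N+1)\delta<1/2$ implies $C_N^{\rm rand}(U)\ge M$.

*Proof of Theorem 4.* (a) Lemmas 1 and 4 give $\lambda_{4(d+1)}(U)\le3\sqrt{d+1}$. Theorem 2 then gives the upper bound.

For the lower bound, choose a prime $q\in[\sqrt d/2,\sqrt d]$ and put $j=2k+1$. For each polynomial $w$ of degree at most $j$ over $\mathbb F_q$, let $\mathbf 1_w\in\mathbb R^{q^2}\subseteq\mathbb R^d$ be the indicator of its graph. Distinct graphs share at most $j$ points. Set
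$$U=\operatorname{conv}\{\mathbf 1_w\},\qquad g_w=\frac{\langle\mathbf 1_w,\cdot\rangle}{j+1}\ \text{ on }U,\qquad M=\frac q{j+1}\ge\frac{\sqrt d}{4k+4}.$$
For a convex combination $\theta=\sum_w\pi_w\mathbf 1_w$, we have $\langle\mathbf 1_w,\theta\rangle\le j+q\pi_w$. Hence $g_w(\theta)>1$ for fewer than $q$ of the $q^{j+1}$ polynomials. Apply (∗∗) with uniform $w$ and $\delta=q^{-j}$, noting that $(d^k+1)\delta\to0$.

(b) Form $\Gamma$ disjoint blocks of $\lfloor d/\Gamma\rfloor$ coordinates. Choose one coordinate uniformly and independently from each block, and let $Y(\theta)$ be the sum of the chosen coordinates. For $\theta\in U$, this is a sum of independent $[0,1]$ variables with mean at most $2\Gamma^2/d$.

Put $\tau=12\Gamma^2/d+\log_2(4N+4)$. Since $\tau\ge6\,\mathbb EY(\theta)$, the Chernoff bound gives
$$\mathbb P\{Y(\theta)>\tau\}\le2^{-\tau}\le\frac1{4N+4}.$$
If $\Gamma>\tau$, apply (∗∗) to $g=Y/\tau$ with $M=\Gamma/\tau$. Otherwise there is nothing to prove.

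For the upper bound, $P=\{0,e_1,\dots,e_d\}$ satisfies (1) with $\lambda=\Gamma$, because $U\subseteq\Gamma\operatorname{conv}P$ and $0\in U$. For $\lambda=1+d/\Gamma$, the single center $\mathbf 1/\lambda\in U$ reflects each $\theta\in U$ to $(\Gamma/d)(\mathbf 1-\theta)\in U$. Apply Theorem 1 to both choices.

(c) Put $\tau^2=2\log(8N+8)/d$. The claim is trivial unless $\tau\le1/2$. Let $\mathbb B$ be the unit ball. For a uniform unit vector $u$, define
$$U_u=\operatorname{conv}\big(\{\theta\in\mathbb B:\langle u,\theta\rangle\ge-\tau\}\cup\{u/\tau\}\big),\qquad\mathcal X_u=\operatorname{conv}(\tau\mathbb B\cup\{u\}).$$
The program is the indicator of $\mathcal X_u$, with conjugate $\max\{\tau\|\theta\|,\langle u,\theta\rangle\}$. The decision $u$ has regret $(\tau\|\theta\|-\langle u,\theta\rangle)_+$. This is at most $2\tau$ on the generators of $U_u$, so $R^*(U_u)\le2\tau$.

Run the algorithm with uncertainty set $\mathbb B$ and feasible region $\tau\mathbb B$. Collect its multipliers, its query vectors and its output. For a fixed vector $a$, the spherical cap bound gives $\mathbb P\{|\langle u,a\rangle|>\tau\|a\|\}\le2e^{-d\tau^2/2}$. So with probability at least $3/4$, every collected vector satisfies $|\langle u,a\rangle|\le\tau\|a\|$.

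On this event, Lemma 2 preserves the solver's answers. For each nonzero query vector $a$, the point $a/\|a\|$ lies in $U_u$ and maximizes $\langle a,\cdot\rangle$ there. Since also $0\in U_u$, the answers to the set queries are preserved.

The output is therefore unchanged. If it is feasible, it has norm at most one, and its regret at $u/\tau$ is at least $1/\tau-1$. The ratio is at least $(1-\tau)/(2\tau^2)\ge1/(4\tau^2)$. □

*Proof of Theorem 5.* Sort all $n+1$ residuals lexicographically, breaking ties at random. Given the sorted list, the position of the test residual is uniform.

Let $I$ be the set of positions whose scores are at most the $\kappa$-th smallest of all $n+1$ scores. Then $|I|\ge\kappa$, and all these scores are at most $\eta$. Apply Lemma 4 to the residuals in $I$, by a rule that depends only on the sorted list. This gives $I_0\subseteq I$ with $|I_0|\le4(d+1)$.

The test position lies in $I\setminus I_0$ with probability at least $(\kappa-4(d+1))/(n+1)$. On that event, $\theta\in U_z$, and the residuals in $I_0$ give points of $P_z$. Take any $x'$ with $R=\rho_{U_z}(x')<\infty$, and form the function $g$ of (6) for the test program. The derivation of (6) used no property of the set. Lemma 4 holds for all affine functions simultaneously, so
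$$L_{\Psi_z}(\theta;x_{P_z})\le g(\theta)\le3\sqrt{d+1}\max_{P_z}|g|\le6\sqrt{d+1}\,R.$$
Taking the infimum over $x'$ proves the guarantee.

For the converse, use the set $U$ from the proof of Theorem 4(a). Let the context be a uniform polynomial $w$, with program $\Psi_{g_w}$ and parameter $\mathbf 1_w$. Take $\widehat f=0$ and $s=\operatorname{dist}(\cdot,U)$, so that $U_z=U$. The calibration data are independent of the test polynomial and can be treated as the algorithm's randomness. Now (∗∗) applies. Since $g_w$ takes both the values $0$ and $M>1$ on $U$, minimax regret is positive, as in Corollary 1. □

### A.5 Exact Pricing

*Proof of Theorem 6.* Write $w=\lambda\widehat\theta-\theta=(\lambda-1)r_\lambda(\theta,\widehat\theta)$. For every $x\in\mathcal X$, the linear terms cancel in
$$L_\Psi(\theta;x)+L_\Psi(w;x)-\lambda L_\Psi(\widehat\theta;x)=A(\lambda\widehat\theta-w)+A(w)-\lambda A(\widehat\theta)=:j(w).\tag{9}$$
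Taking $x=\widehat x$ and using homogeneity shows that $j(w)=J_\lambda(\theta)$. The function $j$ is convex and vanishes at zero. It is coercive because $\mathcal X$ has positive width in every direction. Hence $U$ is compact and convex, $0<t_i<\infty$, and $j(t_ia_i)=\eta$.

Regret is convex in $\theta$, so its maximum over $U$ is attained at a boundary point, where $j(w)=\eta$. Linear programming duality gives $y_i\ge0$ with $w=\sum_iy_ia_i$ and $A(w)=\sum_iy_ib_i$. If $\sum_iy_i/t_i<1$, convexity would give $j(w)\le\eta\sum_iy_i/t_i<\eta$. Thus $\sum_iy_i/t_i\ge1$, and
$$L_\Psi(w;x)=\sum_iy_i\big(b_i-\langle a_i,x\rangle\big)\ge\min_it_i\big(b_i-\langle a_i,x\rangle\big).$$
Substituting in (9) bounds $\rho_U(x)$ by the right side of (5). Since $A(a_i)=b_i$, the point $w=t_ia_i$ attains this bound for a minimizing index $i$.

Dualizing $A(\lambda\widehat\theta-ta_i)$ makes the computation of each $t_i$ a linear program. Minimizing (5) over $\mathcal X$ is one more. □
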